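# Trading States for Queries with an Incomplete Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the iMAT framework of Moeller et al., a Learner infers a finite automaton from a Teacher that may know only finitely many labeled examples. We study how the number of queries depends on the number $M$ of examples when the Learner may return a larger automaton than necessary. Suppose that an $n$-state DFA fits the examples, and fix $t\ge1$. A randomized Learner can find a consistent DFA with at most $n^{2t-1}$ states using $M^{1/t}\,\mathrm{poly}(n)$ expected queries. Our main result is that $M^{1/t}/\mathrm{poly}(n)$ queries are needed to find one with fewer than $n^{2t+1}$ states, for large primes $n$ and $\mathrm{poly}(n)\le M\le 2^{n/5}$. In this range, the exponent of $M$ therefore drops exactly at $n^3,n^5,n^7,\dots$ states. The lower bound is unconditional, uses binary strings of polynomial length, and allows Membership, Validity and Distinguish queries together. In the same range, deterministic Learners need $M/2$ queries for every fixed polynomial bound on the number of states.

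**Keywords and phrases** Finite Automata, Active Learning, Query Complexity, Low-Degree Testing

## 1 Introduction

Angluin's $\mathtt{L}^\star$ algorithm learns a regular language from a Teacher that knows the language completely [1]. Often the only available knowledge is a test suite or a log. Moeller et al. [17] model this situation with an *incomplete* Minimally Adequate Teacher (iMAT), which may leave strings unlabeled. Their algorithm $\mathtt{L}^\star_\square$ finds a smallest DFA consistent with the Teacher's knowledge. They also prove that finitely many examples always force the size of this DFA [17, Theorem 13], and that Distinguish queries can replace Validity queries when the examples are finite [17, Corollary 17].

One use of iMAT is to turn a stored set of $M$ examples into a Teacher. This raises a quantitative question: how much of the set must the Learner see? Collecting one counterexample at a time takes at most $M+1$ queries. One would hope to do much better, especially if a somewhat larger automaton is acceptable.

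This paper answers the question up to factors polynomial in the size $n$ of the target automaton. If the Learner must use fewer than $n^3$ states, then it needs essentially $M$ queries. With $n^3$ states, about $\sqrt M$ queries suffice. The exponent then stays at $1/2$ until the budget reaches $n^5$ states, where it drops to $1/3$, and so on. Our lower bounds hold for large primes $n$, and for $M$ between a polynomial in $n$ and $2^{n/5}$.

We make the following contributions:

1. We state the trade-off (Section 2) and obtain the upper bound by majority voting (Section 3).
2. For fixed $t$, we construct $N$ automata with $n$ states and $N^t\,\mathrm{poly}(n)$ examples of polynomial length, such that at most $t$ of the automata err on any example (Section 4). Here $N$ can be exponential in $n$.
3. We prove that the smallest DFA consistent with these examples has exactly $n^{2t+1}$ states (Section 5). This is the main technical step.
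4. We derive lower bounds for randomized and deterministic Learners, and for the finite subsets in [17, Theorem 13] (Section 6).

Section 7 compares these results with earlier work and credits the techniques we build on. We begin by fixing the model.

## 2 The iMAT Framework with Finite Example Sets

All DFAs are complete. An *example set* $X$ is a pair $L_+,L_-$ of finite disjoint subsets of $\Sigma^*$. We treat it as a set of labeled strings, and give every other string the label $\square$. A DFA is *valid* for $X$ if it accepts all of $L_+$ and rejects all of $L_-$. We write $\mathrm{opt}(X)$ for the least number of states of a valid DFA.

A Teacher holding $X$ answers the three queries of [17].

**Membership:** Given a string, the Teacher returns its label: $+$, $-$ or $\square$.

**Validity:** Given a DFA of any size, the Teacher confirms that it is valid or returns an example that it misclassifies.

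**Distinguish:** Given strings $u,u'$ and a finite set $E$, the Teacher returns some $e\notin E$ such that $ue$ and $u'e$ have different labels, or reports that there is none.

We count queries and place no limit on computation.

▶ **Theorem 1** (Upper bounds). *Let $t\ge1$, and let $X$ have at most $M$ examples, where $M\ge1$.*

*(a) If $\mathrm{opt}(X)\le n$, a randomized Learner finds a valid DFA with at most $n^{2t-1}$ states after an expected $O(M^{1/t}|\Sigma|n^2\log 2n)$ Validity queries. It does not need to know $n$ or $M$.*

*(b) If $\mathrm{opt}(X)>n^{2t-1}$, then some $Y\subseteq X$ with $O(M^{1/t}|\Sigma|n\log 2n)$ examples has $\mathrm{opt}(Y)>n$.*

▶ **Theorem 2** (Lower bounds). *For every $t\ge1$ there is a constant $C$ such that the following holds for $\Sigma=\{a,b\}$, every prime $n\ge C$, and every integer $M$ with $n^C\le M\le2^{n/5}$. Consider the Teachers that hold at most $M$ examples, each of length at most $n^C$, with $\mathrm{opt}\le n$. Say that a Learner* succeeds *if it returns a valid DFA with fewer than $n^{2t+1}$ states.*

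*(a) If a randomized Learner makes at most $m$ queries of the three kinds and succeeds with probability at least $1/2$ on every such Teacher, then $m\ge M^{1/t}/n^C$.*

*(b) If a deterministic Learner makes at most $m$ queries and succeeds on every such Teacher, then $m\ge M/2$.*

*(c) There is a set $X$ of at most $M$ examples, each of length at most $n^C$, with $\mathrm{opt}(X)=n^{2t+1}$, in which every subset $Y$ of fewer than $M^{1/t}/n^C$ examples has $\mathrm{opt}(Y)\le n$.*

Parts (a) and (b) of Theorem 2 hold even if the Teacher always returns a shortest counterexample.

## 3 A Voting Learner

The Learner follows the idea of voting over randomly sampled consistent hypotheses, as used by Bshouty et al. [6]. It keeps the number of voters fixed. For $j=1,2,\dots$ it runs the following phase.

1. Let $\mathcal V$ be the set of all DFAs with states $1,\dots,j$ and start state $1$.
2. While $\mathcal V$ is not empty:
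   - Draw $2t-1$ DFAs independently and uniformly from $\mathcal V$. Let $H$ be their product, accepting when at least $t$ components accept.
   - Ask a Validity query for $H$. If it succeeds, return $H$. Otherwise remove from $\mathcal V$ every DFA that misclassifies the counterexample.

**Proof of Theorem 1.** Each failed query removes at least one DFA, and no valid DFA is ever removed. So the Learner stops by phase $\mathrm{opt}(X)$, with a hypothesis of at most $\mathrm{opt}(X)^{2t-1}$ states.

Put $\epsilon=M^{-1/t}/4$. Call an example *light* if less than an $\epsilon$ fraction of the current $\mathcal V$ misclassifies it. The vote misclassifies a given light example with probability at most
$$\binom{2t-1}{t}\epsilon^t\le4^{t-1}\epsilon^t=\frac1{4M}.$$
Thus, with probability at least $3/4$, the vote is correct on all light examples. Call such a round *lucky*. In a lucky round the Learner either returns or removes at least an $\epsilon$ fraction of $\mathcal V$, whichever counterexample it receives.

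Phase $j$ starts with $j^{|\Sigma|j}2^j$ DFAs. It therefore has $O(M^{1/t}|\Sigma|j\log2j)$ lucky rounds, and its expected length satisfies the same bound. Summing over $j\le n$ proves (a).

For (b), run phase $n$ alone and choose a lucky draw in every round. No query succeeds, since $\mathrm{opt}(X)>n^{2t-1}$. The counterexamples therefore empty $\mathcal V$, and they form the required set $Y$. ◀

## 4 Hard Example Sets

All the lower bounds come from one construction.

▶ **Theorem 3** (Hard example sets). *For every $t\ge1$ there is a constant $C_0\ge1$ with the following property. Let $p\ge C_0$ be prime, let $d$ be an integer with $t+1\le d\le p/5$, and put $N=\binom{2d}{d}$. There are $N$ DFAs $A_x$ with $p$ states over $\{a,b\}$ and an example set $X$ such that:*

1. *$X$ has at most $N^tp^{C_0}$ examples, each of length at most $p^{C_0}$;*
2. *each example is misclassified by at most $t$ of the $A_x$;*
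3. *$\mathrm{opt}(X)=p^{2t+1}$;*
4. *for any strings $u\ne u'$, there is at most one $e$ such that $ue$ and $u'e$ are both examples.*

Each $A_x$ will hold a counter modulo $p$. Apart from at most $t$ exceptions, all counters end at zero on a positive example and at a nonzero value on a negative example. Simulating $2t+1$ counters then reveals the label. We must show that nothing smaller works, although there are few examples and each is far too short to address the counters individually. To this end, the examples update the counters through polynomials, and hide the exceptional counters on a random curve.

In this section and the next, $t$ is fixed and $p$ is sufficiently large. Implicit constants depend only on $t$. We set
$$s=p^{2t+1}-1,\qquad \kappa=p^{-s},\qquad \eta=\frac1{ps},$$
$$D=2p+t,\qquad \Delta=(dD+1)(d+1),\qquad B=\Delta p^4s^4.$$
A quantity is *negligible* if its absolute value is at most $p^{O(1)}\kappa$. Note that $s,D,\Delta,B$ and $1/\eta$ are all $p^{O(1)}$, and that $N\ge2^{t+1}\ge4t$.

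### 4.1 Polynomials and Blocks

Let $K$ be the field with $p^{4s}=\kappa^{-4}$ elements. Fix an $\mathbb F_p$-linear map $\tau\colon K\to\mathbb F_p$ with $\tau(1)=1$. Let $\mathcal P$ be the space of polynomials over $K$ in $Y_1,\dots,Y_d$ of total degree at most $d$. Let $G$ be the space of $K$-linear maps $\mathcal P\to K$, and let $\mathrm{ev}_y\in G$ denote evaluation at $y\in K^d$. Write
$$\langle F,g\rangle=\tau(g(F))\qquad(F\in\mathcal P,\ g\in G).$$
This pairing is nondegenerate. With $\omega=\exp(2\pi i/p)$, the additive characters of $G$ are therefore exactly the maps $g\mapsto\omega^{\langle F,g\rangle}$.

Our index set is $\mathcal I=\{(x_0,\dots,x_d)\in\mathbb N^{d+1}:\sum_i x_i=d\}$. It has $N=\dim\mathcal P$ elements, and we identify $x\in\mathcal I$ with the point $(x_1,\dots,x_d)\in K^d$. Define
$$\ell_x=\prod_{i=0}^d\binom{Y_i}{x_i}\in\mathcal P,\qquad\text{where }Y_0=d-Y_1-\dots-Y_d.$$
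Then $\ell_x(x)=1$. For $x'\ne x$ in $\mathcal I$ we have $\ell_x(x')=0$, since $x'_i<x_i$ for some $i$. So the $\ell_x$ form a Lagrange basis of $\mathcal P$. At the point $y^*=(-1,\dots,-1)$, using $2d<p$, we get
$$\mathrm{ev}_{y^*}=\sum_{x\in\mathcal I}\ell_x(y^*)\,\mathrm{ev}_x,\qquad \ell_x(y^*)=\pm\binom{2d}{x_0}\in\mathbb F_p\setminus\{0\}.\tag{1}$$

▶ **Definition 4** (Blocks, segments and streams). *A* block *is a pair $z=(\alpha,y)\in K\times K^d$. Its* value *is $v(z)=\alpha\,\mathrm{ev}_y\in G$. A* segment *is a sequence of $p$ blocks, and a* stream *is a sequence of $B+1$ segments. The value of a sequence is the sum of the values of its blocks.*

### 4.2 The Automata

We use two results about Boolean circuits of fan-in two. No uniformity is required.

- *Barrington* [3]. An *instruction* reads one input bit and outputs one of two prescribed elements of the alternating group $\mathrm{Alt}(5)$. For every circuit of depth $h$ there is a sequence of $2^{O(h)}$ instructions whose product is a fixed nonidentity element on accepted inputs and the identity on rejected inputs.
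- *Beame, Cook and Hoover* [4]. The product of $k$ integers of $k$ bits each can be computed in depth $O(\log k)$.

▶ **Lemma 5** (Blocks as strings). *There are DFAs $A_x$, for $x\in\mathcal I$, with state set $\mathbb F_p$, start state $0$ and accepting set $\{0\}$, and distinct strings $w_z\in\{a,b\}^*$ of a common length $p^{O(1)}$, one for each block $z$, such that reading $w_z$ adds $\langle\ell_x,v(z)\rangle$ to the state of $A_x$.*

**Proof.** Encode $x$ by the $2d$ bits $1^{x_0}01^{x_1}0\cdots01^{x_d}$. In $A_x$, the letter $a$ adds $1$. The letter $b$ acts as the cycle $(0\;1\;2)$ together with the transposition $(2i+1\;\;2i+2)$ for each $i\in\{1,\dots,2d\}$ whose bit is set. These cycles are disjoint, as $4d+2<p$. We compose permutations from left to right, and call a string *short* if its length is $p^{O(1)}$.

*Constants.* In every $A_x$, the string $a^{p-i}b^4a^i$ acts as $(i\;\;i+1\;\;i+2)$. Every even permutation is a product of $O(p^2)$ such cycles. It is therefore realized by one short string in all the $A_x$ simultaneously.

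*Reading a bit.* Let $j=2i+1$. Apply $b^3$, then the constant $(0\;1\;j)$, then $b^3$, then the constant $(0\;j\;1)$. The result is $(1\;\;j+1\;\;j)$ if bit $i$ is set, and the identity otherwise. All 3-cycles are conjugate in $\mathrm{Alt}(p)$, and every even permutation is a product of at most $p$ of them. So a short string can apply any prescribed even permutation conditionally on bit $i$. In particular, short strings realize Barrington's instructions.

*Evaluating a circuit.* Consider a predicate of $x$ with depth $O(\log p)$. By Barrington's theorem, a short string applies a fixed nonidentity element of $\mathrm{Alt}(5)$ exactly when the predicate holds. As $\mathrm{Alt}(5)$ is simple, a bounded product of conjugates of this element is a 3-cycle. Adding $1$ is an even permutation, since $p$ is odd. Hence a short string adds $1$ when the predicate holds and otherwise does nothing. Using the predicates $h(x)\ge r$ for $1\le r<p$, a short string can add $h(x)$, for any $h\colon\mathcal I\to\{0,\dots,p-1\}$ of depth $O(\log p)$.

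*The required function.* Fix $z=(\alpha,y)$ and let $h(x)=\tau(\alpha\ell_x(y))$. A circuit finds each $x_i$ by counting, and looks up the corresponding factor of $\ell_x(y)$ in a table of $d+1$ constants. Represent elements of $K$ by integer polynomials of degree less than $4s$ with coefficients in $[0,p)$. The product of the $d+1$ factors in $\mathbb Z[\xi]$ has coefficients less than $(4sp)^{d+1}$. Substituting for $\xi$ the next larger power of two reduces this product to an iterated product of integers with $p^{O(1)}$ bits. Finally, $h(x)$ is a fixed linear combination modulo $p$ of the bits of the result. Every step has depth $O(\log p)$.

*Distinctness and length.* Prefix each string by a fixed-length binary code for $z$, writing the two digits as $a^{6p}$ and $b^{6p}$. Then pad to a common length with copies of $a^p$ and $b^6$, whose lengths are coprime. All these added strings act as the identity. ◀

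From now on we identify a sequence of blocks with the concatenation of its strings. On a stream of value $g$, the automaton $A_x$ ends in state $\langle\ell_x,g\rangle$.

### 4.3 The Example Distributions

Let $I\subseteq\mathcal I$ have $t$ elements. A *curve for $I$* is a map $\gamma=(\gamma_1,\gamma_2)\colon K\to K^d\times K^d$ whose coordinates are polynomials of degree at most $D$, such that $\gamma_1(0)=y^*$ and $\gamma_1(1),\dots,\gamma_1(t)$ list $I$ in a fixed order. It defines a surface
$$y_\gamma(\lambda,\beta)=\gamma_1(\lambda)+\beta\gamma_2(\lambda).$$

We use two distributions on blocks. Under $\nu$, a block is uniform. Under $\nu_\gamma$, it is $(\alpha,y_\gamma(\lambda,\beta))$ for independent uniform $\alpha,\lambda,\beta\in K$. We write $\Pr_\nu$ and $\Pr_\gamma$ for probabilities over sequences of independent blocks from these distributions.

In both cases $\alpha$ is uniform and independent of $y$, so $\mathbb E\,\omega^{\langle F,v(z)\rangle}=\Pr[F(y)=0]$. By the Schwartz–Zippel lemma,
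$$0\le\mathbb E\,\omega^{\langle F,v(z)\rangle}=\Pr[F(y)=0]\le\frac{d(D+1)}{|K|}\le\kappa,\tag{2}$$
provided that $F\ne0$ in the case of $\nu$, and $F\circ y_\gamma\ne0$ in the case of $\nu_\gamma$.

Let $W_\gamma\subseteq G$ be the $K$-span of the evaluations at points of the surface. Two polynomials induce the same character of $W_\gamma$ exactly when they agree on the surface. Each $F\circ y_\gamma$ has degree at most $dD$ in $\lambda$ and at most $d$ in $\beta$. Hence $|W_\gamma|\le|K|^\Delta=\kappa^{-4\Delta}$. By (2) and Fourier inversion, the value $V$ of a sequence of more than $4\Delta$ blocks satisfies
$$\bigl|\,|W_\gamma|\Pr\nolimits_\gamma[V=g]-1\,\bigr|\le\kappa\qquad\text{for all }g\in W_\gamma.\tag{3}$$

▶ **Definition 6** (Example distributions). *For $I\subseteq\mathcal I$ of size $t$ and $c\in\mathbb F_p^I$, put*
$$g^+_{I,c}=\sum_{x\in I}c_x\,\mathrm{ev}_x,\qquad g^-_{I,c}=\mathrm{ev}_{y^*}-\sum_{x\in I}c_x\,\mathrm{ev}_x.$$
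*To sample from $\mu^\pm_{I,c}$, choose a uniform curve $\gamma$ for $I$. Then draw a stream from $\nu_\gamma$ conditioned on having value $g^\pm_{I,c}$, and give it the label $\pm$.*

Both values lie in $W_\gamma$, so the conditioning is legitimate by (3). For $x\notin I$, the automaton $A_x$ ends in state $0$ on the positive streams and in state $\ell_x(y^*)\ne0$ on the negative ones. Thus only the $t$ automata indexed by $I$ can misclassify these examples.

## 5 Correctness of the Construction

Fix a DFA $H$ with state set $Q$ and $|Q|=s$. Smaller DFAs are covered by adding unreachable states. We write $\delta(r,z)$ for the state reached from $r$ on the block $z$.

We will show that $H$ errs noticeably on one of the example distributions. The plan is to find a space of dimension at most $2t$ that describes what $H$ knows about the value of a stream, on a noticeable fraction of its runs. This space must not depend on the curve, because we use it to choose $I$.

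### 5.1 What a Small Automaton Tracks

The *trace* of a stream is the sequence $q_0,\dots,q_{B+1}$ of states of $H$ at the segment boundaries.

▶ **Lemma 7** (A frequent transition). *There are states $q,q'$ such that:*

1. *the set $S$ of segments leading from $q$ to $q'$ has $\Pr_\nu[S]\ge1/s$;*
2. *the event $\mathcal E$ that $(q_i,q_{i+1})=(q,q')$ for at least $B/(2s^2)$ indices $i<B$ has $\Pr_\nu[\mathcal E]\ge1/(2s)$.*

**Proof.** For each state $r$, let $S_r$ be the set of segments leading from $r$ to a fixed most likely successor. Then $\Pr_\nu[S_r]\ge1/s$. Generate the stream by giving each state an independent list of random segments, and using the next segment on its list at each visit.

By the Chernoff bound, with probability at least $1-s\exp(-B/(8s^2))\ge1/2$, every state $r$ has at least $B/(2s^2)$ members of $S_r$ among the first $B/s$ entries of its list. Some state occurs at least $B/s$ times among $q_0,\dots,q_{B-1}$. So the union of the $s$ candidate events $\mathcal E$ has probability at least $1/2$, and one of them has probability at least $1/(2s)$. ◀

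Fix these $q,q',S$ and $\mathcal E$.

▶ **Definition 8** (Tracked polynomials). *A polynomial $F\in\mathcal P$ is* tracked *if there is $c\in\mathbb F_p$ such that a random segment $\sigma$ satisfies*
$$\Pr\nolimits_\nu[\langle F,v(\sigma)\rangle=c\mid\sigma\in S]\ge1-2\eta.$$
*Let $\Lambda$ be the $\mathbb F_p$-span of the tracked polynomials. The* sketch $\mathrm{sk}(g)$ *of $g\in G$ is the linear map $\Lambda\to\mathbb F_p$ given by $F\mapsto\langle F,g\rangle$.*

▶ **Lemma 9** (Size of the sketch). $\dim_{\mathbb F_p}\Lambda\le2t$.

**Proof.** Otherwise there are $2t+1$ tracked polynomials $F_i$ that are independent over $\mathbb F_p$. Let $c_i$ be their constants, and let $P$ be the probability under $\nu$ that $\langle F_i,v(\sigma)\rangle=c_i$ for all $i$. A union bound gives the first inequality below, and Fourier inversion with (2) gives the second:
$$\frac{1-(4t+2)\eta}{s}\le P\le\frac1{p^{2t+1}}+\kappa=\frac1{s+1}+\kappa.$$
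Hence $\frac1{s(s+1)}\le\frac{4t+2}{ps^2}+\kappa$, which is false for large $p$. ◀

### 5.2 Restricting to a Curve

Next we show that restricting the blocks to a surface lets $H$ track nothing new. A pair $(y,h)\in K^d\times K^d$ describes a *line*. The *defect* of $f\colon K^d\to K$ on this line is the relative Hamming distance from $\beta\mapsto f(y+\beta h)$ to the nearest polynomial of degree at most $d$. We use the following low-degree test.

▶ **Theorem 10** (Friedl and Sudan [8, Theorem 13]). *There is an absolute constant $c_0$ such that, if $|K|\ge c_0d$ and the average defect of $f$ over all lines is $\rho\le1/16$, then $f$ is within relative distance $2\rho$ of a polynomial of total degree at most $d$.*

For each $r\in Q$ and each map $\varphi\colon Q\to\mathbb F_p$, define a *candidate* $f_{r,\varphi}\colon K^d\to K$ as follows. Its value at $y$ is an element $\theta\in K$ maximizing the number of $\alpha\in K$ with
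$$\tau(\alpha\theta)=\varphi(\delta(r,(\alpha,y))).$$
For each candidate $f$, fix a nearest polynomial $F_f\in\mathcal P$. There are at most $sp^s$ candidates, and they depend only on $H$.

▶ **Definition 11** (Good curves). *A curve $\gamma$ is* good *if replacing $\nu$ by $\nu_\gamma$ changes each of the following probabilities by at most $\kappa$:*

*(i) that a segment leads from $r$ to $r'$ and its value has sketch $\psi$, for all $r,r',\psi$;*

*(ii) that a segment $\sigma$ lies in $S$ and $\langle F_f,v(\sigma)\rangle=c$, for all candidates $f$ and all $c\in\mathbb F_p$;*

*(iii) that a block $(\alpha,y)$ has $f(y)\ne F_f(y)$, for all candidates $f$;*

*(iv) that a block $(\alpha,y)$ has $F(y)=0$, for all $F\in\Lambda$.*

*We also require (v) that the average defect of each candidate on the lines $\gamma(\lambda)$, $\lambda\in K$, is within $\kappa$ of its average defect on all lines.*

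▶ **Lemma 12** (Most curves are good). *For every $I$, a uniform curve for $I$ fails to be good with negligible probability.*

**Proof.** After averaging over the parameters $\alpha$ and $\beta$ of each block, every condition compares two means of a function $\Psi$ of $p$ lines, with values in $[0,1]$. One is the mean $\bar\Psi$ over independent uniform lines. The other is $\bar\Psi_\gamma=\mathbb E\,\Psi(\gamma(\lambda_1),\dots,\gamma(\lambda_p))$, over independent uniform $\lambda_i$.

Expand $\mathbb E_\gamma(\bar\Psi_\gamma-\bar\Psi)^2$ as an average over $2p$ parameters $\lambda_i$. Suppose these are distinct and avoid $0,\dots,t$. Since $D+1=2p+t+1$, the corresponding $2p$ lines are independent and uniform, so the term is zero. The other terms are at most $1$ and have total weight at most $(D+1)^2/|K|$.

By Markov's inequality, each condition thus fails with probability at most $(D+1)^2\kappa^2$. By Lemma 9 and the count of candidates, there are at most $p^{O(1)}p^s=p^{O(1)}/\kappa$ conditions. A union bound finishes the proof. ◀

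▶ **Lemma 13** (No new tracked polynomials). *Let $\gamma$ be good. Suppose that $F\in\mathcal P$ and $c\in\mathbb F_p$ satisfy*
$$\Pr\nolimits_\gamma[\langle F,v(\sigma)\rangle=c\mid\sigma\in S]\ge1-\eta.$$
*Then $F$ agrees on the surface $y_\gamma$ with a tracked polynomial.*

**Proof.** We first show that $H$ nearly computes $\langle F,v(z)\rangle$ from a single block, and then apply the low-degree test.

By (i), $\Pr_\gamma[S]$ differs negligibly from $\Pr_\nu[S]$, so it is at least $1/(2s)$. Draw $\sigma=(z_1,\dots,z_p)$ from $\nu_\gamma$ conditioned on $S$. Let $r_j$ be the state reached from $q$ after $j$ blocks. The conditioned distribution has Kullback–Leibler divergence at most $\ln(2s)$ from the unconditioned one. By the chain rule and Pinsker's inequality, there is an index $j$ such that replacing $z_j$ by an independent block from $\nu_\gamma$ changes the distribution of $(z_1,\dots,z_j)$ by at most $\sqrt{\ln(2s)/(2p)}$ in total variation.

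Let $U=\langle F,v(z_1)+\dots+v(z_j)\rangle$, and let $U'$ be the corresponding quantity for the remaining blocks. Given $r_j$, the variables $U$ and $U'$ are independent, because the conditions on the two parts are only that they lead from $q$ to $r_j$ and from $r_j$ to $q'$. Hence
$$\Pr[U+U'=c\mid r_j]\le\max_u\Pr[U=u\mid r_j].$$
Let $\varphi(r)$ be a most likely value of $U$ given $r_j=r$, chosen arbitrarily if $r$ does not occur. Then $U=\varphi(r_j)$ with probability at least $1-\eta$.

Now replace $z_j$ by an independent block, and fix $z_1,\dots,z_{j-1}$ by averaging. Subtract their contribution to $U$ from $\varphi$. We obtain a state $r$ and a map $\varphi$ with
$$\Pr_{(\alpha,y)\sim\nu_\gamma}\bigl[\tau(\alpha F(y))\ne\varphi(\delta(r,(\alpha,y)))\bigr]\le\eta+\sqrt{\frac{\ln(2s)}{2p}}\le0.01.$$

Let $f=f_{r,\varphi}$. For all but a $0.04$ fraction of the pairs $(\lambda,\beta)$, the error probability over $\alpha$ at $y=y_\gamma(\lambda,\beta)$ is less than $1/4$. At such a point $f(y)=F(y)$. Indeed, any $\theta\ne F(y)$ has $\tau(\alpha\theta)=\tau(\alpha F(y))$ for only a $1/p$ fraction of the $\alpha$, so its agreement is at most $1/4+1/p<3/4$.

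The restriction of $F$ to any line has degree at most $d$. So the average defect of $f$ on the lines $\gamma(\lambda)$ is at most $0.04$. By (v), its average defect on all lines is at most $0.05$. Theorem 10 puts $f$ within distance $0.1$ of $F_f$. By (iii), $f\circ y_\gamma$ is then within distance $0.11$ of $F_f\circ y_\gamma$.

It follows that $F\circ y_\gamma$ and $F_f\circ y_\gamma$ agree on at least a $0.85$ fraction of $K^2$. By (2) they are equal. The hypothesis of the lemma therefore holds for $F_f$. By (i) and (ii), passing from $\nu_\gamma$ to $\nu$ changes the conditional probability negligibly. It stays above $1-2\eta$, so $F_f$ is tracked. ◀

### 5.3 Confusing the Automaton

Let $V$ denote the value of a whole stream. In the next lemma, the right-hand side depends on $g$ only through its sketch, and does not depend on the curve.

▶ **Lemma 14** (Only the sketch matters). *Let $\gamma$ be good, let $g\in W_\gamma$, and let $\mathcal T\subseteq\mathcal E$ be any set of traces. Up to a negligible error,*
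$$\Pr\nolimits_\gamma[\mathcal T\mid V=g]=|\Lambda|\cdot\Pr\nolimits_\nu[\mathcal T\text{ and }\mathrm{sk}(V)=\mathrm{sk}(g)].$$

**Proof.** Let $\chi$ be a character of $W_\gamma$ that no element of $\Lambda$ induces, and let $F\in\mathcal P$ induce it. Let $U,U'$ be independent copies of $\langle F,v(\sigma)\rangle$, where $\sigma$ is drawn from $\nu_\gamma$ conditioned on $S$. By Lemma 13, every value of $U$ has probability less than $1-\eta$. So $\Pr[U\ne U']\ge\eta$, and
$$|\mathbb E\,\omega^U|^2=\mathbb E\cos\frac{2\pi(U-U')}p\le1-\frac{8\eta}{p^2}.$$

Condition on a trace in $\mathcal T$ that has positive probability under $\nu_\gamma$. The segments remain independent, and at least $B/(2s^2)$ of them are distributed like $\sigma$. Hence $|\mathbb E[\chi(V)\mid\text{trace}]|\le\exp(-2\eta B/(p^2s^2))=\exp(-2\Delta ps)$. Now consider the inversion formula
$$|W_\gamma|\Pr\nolimits_\gamma[V=g\mid\text{trace}]=\sum_\chi\overline{\chi(g)}\;\mathbb E[\chi(V)\mid\text{trace}].$$
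The characters not induced by $\Lambda$ contribute at most $p^{4s\Delta}\exp(-2\Delta ps)\le\kappa$ in absolute value. By (2) and (iv), distinct elements of $\Lambda$ induce distinct characters. Their terms sum to $|\Lambda|\Pr_\gamma[\mathrm{sk}(V)=\mathrm{sk}(g)\mid\text{trace}]$.

Multiply by the probability of the trace, sum over $\mathcal T$, and apply (3). This proves the claim with $\Pr_\gamma$ in place of $\Pr_\nu$ on the right.

Finally, the state of $H$ and the sketch of the value read so far form a Markov chain, with one step per segment. By (i), its transition distributions under $\nu_\gamma$ and $\nu$ differ by at most $s|\Lambda|\kappa$ in total variation. Over $B+1$ steps the difference is still negligible, even after multiplication by $|\Lambda|$. ◀

▶ **Lemma 15** (A noticeable error). *$H$ has error probability at least $1/(5s)$ on one of the example distributions.*

**Proof.** The map $\mathrm{sk}$ is $\mathbb F_p$-linear. By (1), $\mathrm{sk}(\mathrm{ev}_{y^*})$ lies in the $\mathbb F_p$-span of the vectors $\mathrm{sk}(\mathrm{ev}_x)$. By Lemma 9, it is a combination of at most $2t$ of them. Split these into sets $I$ and $J$ of size $t$, padding with zero coefficients. This gives $c\in\mathbb F_p^I$ and $c'\in\mathbb F_p^J$ with
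$$\mathrm{sk}(g^+_{I,c})=\mathrm{sk}(g^-_{J,c'}).$$
Call this common sketch $\psi$, and define
$$P_{\mathrm{rej}}=|\Lambda|\Pr\nolimits_\nu[\mathcal E,\ H\text{ rejects},\ \mathrm{sk}(V)=\psi].$$
Define $P_{\mathrm{acc}}$ in the same way for acceptance. By Lemmas 12 and 14, up to negligible terms, $H$ errs with probability at least $P_{\mathrm{rej}}$ on $\mu^+_{I,c}$ and at least $P_{\mathrm{acc}}$ on $\mu^-_{J,c'}$.

The event $\mathcal E$ depends only on the first $B$ segments. The last segment is independent of them. By (2) and Fourier inversion, the sketch of its value takes each of the $|\Lambda|$ possible values with probability at least $1/|\Lambda|-\kappa$. Therefore
$$P_{\mathrm{rej}}+P_{\mathrm{acc}}\ge(1-|\Lambda|\kappa)\Pr\nolimits_\nu[\mathcal E]\ge\frac{1-|\Lambda|\kappa}{2s}.$$
One of the two error probabilities is thus at least $1/(4s)$ minus a negligible term. ◀

**Proof of Theorem 3.** There are at most $2(Np)^t$ example distributions. Form $X$ by drawing $s^3$ independent examples from each. Property 1 follows from Lemma 5, and property 2 was observed after Definition 6. Since $N>2t$, no string receives both labels.

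By Lemma 15, a fixed $s$-state DFA is valid for $X$ with probability at most $\exp(-s^2/5)$. There are $s^{2s}2^s$ such DFAs with a given state set and start state. So with probability $1-o(1)$ none is valid, and $\mathrm{opt}(X)\ge s+1=p^{2t+1}$. Conversely, by property 2, the majority vote of any $2t+1$ distinct automata $A_x$ is valid. This gives property 3.

For property 4, apply (3) to a stream with and without its first block. It shows that, in any example distribution, the first block equals a given block with probability at most $2/|K|$. The same holds for the last block. We draw $2^{O(p)}$ examples, while $|K|=p^{4s}$ and $s\ge p^3-1$. So with probability $1-o(1)$ all first blocks are distinct and all last blocks are distinct.

Fix an outcome with all these properties, and let $L$ be the length of a block string. Suppose that $u\ne u'$ and that $ue,u'e$ are examples. They have different last blocks, so $|e|<L$. Every example has length at least $2L$, so $u$ contains the first block of $ue$. That block identifies the example, and hence $u$ determines $e$. ◀

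## 6 Lower Bounds for Learners

Let $X$ and the $A_x$ be as in Theorem 3. Our Teachers hold subsets of $X$, and the Learner may know $X$ and all the $A_x$ in advance.

▶ **Lemma 16** (Default answers). *Every query can be assigned a* default answer *and a* support *of at most two examples of $X$, such that the default answer is correct for every $Y\subseteq X$ that contains the support.*

**Proof.** For Membership, return the label in $X$. The support is the queried string if it is an example, and is empty otherwise.

For Validity, return a shortest counterexample in $X$ and take it as the support. If there is none, the hypothesis is valid for every subset of $X$.

For Distinguish, suppose first that some $e\notin E$ gives $ue$ and $u'e$ different labels in $X$. Return it, with support $\{ue,u'e\}\cap X$. Otherwise report that there is none. This can be wrong for $Y$ only if $u\ne u'$ and, for some $e$, both $ue$ and $u'e$ are in $X$ but just one is in $Y$. By property 4, at most one $e$ has both strings in $X$. Take those two strings, if they exist, as the support. ◀

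Let $T_Y$ be a Teacher for $Y$ that gives the default answer whenever it is correct. Otherwise it gives another correct answer, using a shortest counterexample where one is needed. All its counterexamples are then shortest ones.

**Proof of Theorem 2.** Take $p=n$. Fix the random choices of a Learner, give it default answers, and stop it if it attempts more than $m$ queries. Let $Z$ be the union of the supports of its queries. If it returns a DFA with fewer than $n^{2t+1}$ states, add to $Z$ an example that this DFA misclassifies. Such an example exists by property 3. Then $|Z|\le2m+1$, and:

$(*)$ *With these random choices, the Learner does not succeed within $m$ queries on any $T_Y$ with $Z\subseteq Y\subseteq X$.*

Indeed, by Lemma 16 its interaction with $T_Y$ is the one just described.

For (a) and (c), choose the largest $d$ with $t+1\le d\le n/5$ and $\binom{2d}{d}^tn^{C_0}\le M$. It exists when $C$ is large enough, since $M\ge n^C$. It is less than $\lfloor n/5\rfloor$, since $M\le2^{n/5}$ and $\binom{2d}{d}\ge2^d$. Increasing $d$ by one multiplies $N$ by at most $4$. So
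$$|X|\le M\qquad\text{and}\qquad N\ge\frac{M^{1/t}}{4n^{C_0}}.$$

*(a)* Let $X_x$ consist of the examples that $A_x$ classifies correctly. Then $\mathrm{opt}(X_x)\le n$. By property 2, $Z\subseteq X_x$ for all but at most $(2m+1)t$ indices $x$. By $(*)$, the Learner succeeds on $T_{X_x}$, for uniform $x$, with probability at most $(2m+1)t/N$. This must be at least $1/2$. Since $N\ge4t$, we get $m\ge N/(8t)$, which is at least $M^{1/t}/n^C$ for large enough $C$.

*(c)* By property 2, any set of fewer than $N/t$ examples is classified correctly by some $A_x$. By property 3, $\mathrm{opt}(X)=n^{2t+1}$.

*(b)* Use $d=\lfloor n/5\rfloor$ instead, so that $N\ge4^d/(2d+1)>tM$. If $m<M/2$, then $|Z|\le M$. By property 2, some $A_x$ is valid for $Z$. So $T_Z$ is one of the Teachers in the theorem, and by $(*)$ the Learner fails on it. ◀

### 6.1 The Resulting Trade-off

The table summarizes the worst-case number of queries, for $n$ and $M$ as in Theorem 2. The randomized bounds are tight up to factors polynomial in $n$. The deterministic upper bound comes from always conjecturing a smallest DFA consistent with the counterexamples received so far.

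| States allowed | Randomized queries | Deterministic queries |
|---|---|---|
| $n$ to $n^3-1$ | $M$ | $\Theta(M)$ |
| $n^3$ to $n^5-1$ | $M^{1/2}$ | $\Theta(M)$ |
| $n^{2t-1}$ to $n^{2t+1}-1$, fixed $t$ | $M^{1/t}$ | $\Theta(M)$ |

The upper bounds use only Validity queries. Adding Membership and Distinguish queries improves no entry.

## 7 Related Work

**Learning from incomplete teachers.** Grinchtein, Leucker and Piterman [9], Chen et al. [7], and Leucker and Neider [15] gave algorithms for learning minimal separating DFAs. Chen et al. use containment queries, which our lower bounds do not cover. Our model, including Distinguish, is that of Moeller et al. [17].

Laumen, Snel and Vaandrager [14] recently gave a learner that is faster in practice and has an exponential upper bound on its queries. They ask whether Membership and Validity queries allow learning with polynomially many queries. Theorem 2 with $M=\lfloor2^{n/5}\rfloor$ gives a negative answer when the polynomial is in $n$ and the length of the examples, and the output must have size polynomial in $n$. It does not address bounds polynomial in the sizes of DFAs for $L_+$ and $L_-$ themselves. We know of no earlier trade-off between queries and states in terms of the number of examples.

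**Inference from finite data.** Pitt and Warmuth [18] showed that the minimum consistent DFA cannot be efficiently approximated within any polynomial unless $\mathrm P=\mathrm{NP}$. That result concerns computation with all examples in hand. Ours concerns access to the examples and survives an arbitrarily powerful Solver. Kupferman, Lavee and Sickert [13] study interactive certification of bounds on the size of separating DFAs. Theorems 1(b) and 2(c) measure how many examples are needed to certify such a bound. They complement [17, Theorem 13], whose proof uses one example for each smaller DFA.

**General techniques for query learning.** Voting over sampled hypotheses comes from Bshouty et al. [6], and Theorem 1 is a short adaptation of that idea. The default answers in Section 6 follow the pattern of Angluin's approximate fingerprints [2] and the certificate arguments of Hellerstein et al. [10]. The new ingredient is Theorem 3.

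**Streaming and linear sketches.** Reductions from small-space algorithms to linear sketches were developed by Li, Nguyen and Woodruff [16] and by Kallaugher and Price [12], among others. Conditioning on a trace and applying Fourier analysis, as in Lemma 14, is the method of Hosseini, Lovett and Yaroslavtsev [11]. Their reduction uses streams longer than the dimension of the underlying vector and does not preserve the exact number of states. Our dimension $N$ can be superpolynomial in the length of a string, and the thresholds require an exact state count. Lemmas 9, 12 and 13 address these two points. Hiding a point on a random curve goes back to Beaver and Feigenbaum [5].

## 8 Discussion

For the parameters of Theorem 2, we have determined the exponent of $M$ in the cost of learning from a finite Teacher, at every polynomial budget of states. The bounds apply to any algorithm with the iMAT interface. They therefore also limit variants of $\mathtt{L}^\star_\square$ that use other data structures, search orders or solver encodings. Within that interface, a worst-case saving in the exponent requires both randomness and at least a cubic increase in size.

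The polynomial factors in our lower bound are large, so it says little about small benchmarks. Reducing them is a natural next step. Primality is used to make the thresholds exact. For other $n$, applying Theorem 2 to the largest prime below $n$ gives a threshold of $(1-o(1))n^{2t+1}$ states, and we leave the exact value open.

Finally, our examples leave all proper prefixes unlabeled. Logs and test suites often label every prefix, and it would be interesting to know whether the same thresholds hold for such Teachers.

## References

1. Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5(2):121–150, 1990.
3. David A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.
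4. Paul Beame, Stephen Cook, and H. James Hoover. Log depth circuits for division and related problems. *SIAM Journal on Computing*, 15(4):994–1003, 1986.
5. Donald Beaver and Joan Feigenbaum. Hiding instances in multioracle queries. In *STACS*, 1990.
6. Nader Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences*, 52(3):421–433, 1996.
7. Yu-Fang Chen, Azadeh Farzan, Edmund Clarke, Yih-Kuen Tsay, and Bow-Yaw Wang. Learning minimal separating DFA's for compositional verification. In *TACAS*, 2009.
8. Katalin Friedl and Madhu Sudan. Some improvements to total degree tests. In *Israel Symposium on Theory of Computing and Systems*, 1995. Corrected version: arXiv:1307.3975.
9. Olga Grinchtein, Martin Leucker, and Nir Piterman. Inferring network invariants automatically. In *IJCAR*, 2006.
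10. Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.
11. Kaave Hosseini, Shachar Lovett, and Grigory Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019. arXiv:1809.09063.
12. John Kallaugher and Eric Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020. arXiv:1905.02358.
13. Orna Kupferman, Nir Lavee, and Salomon Sickert. Certifying DFA bounds for recognition and separation. arXiv:2107.01566, 2021.
14. Jasper Laumen, Leonne Snel, and Frits Vaandrager. An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294, 2026.
15. Martin Leucker and Daniel Neider. Learning minimal deterministic automata from inexperienced teachers. In *ISoLA*, 2012.
16. Yi Li, Huy L. Nguyen, and David Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.
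17. Mark Moeller, Thomas Wiener, Alaia Solko-Breslin, Caleb Koch, Nate Foster, and Alexandra Silva. Automata learning with an incomplete teacher. In *ECOOP*, 2023.
18. Leonard Pitt and Manfred Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142, 1993.
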